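\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\tr}{\operatorname{\mathbf{tr}}}
\newcommand{\Pe}{P_e^{\mathrm{WTA}}}

\title{A Short Proof of the Performance Guarantee\\ for Probabilistic Labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the performance bound of Banijamali and Ghodsi for their semi-supervised representation learning algorithm, SSRL-PL. The bound limits how much dependence between the representation and the true labels is lost when the missing labels are guessed. Our proof corrects the wrong guesses one at a time. It takes one paragraph, needs no lemma, and lowers the constant from $2(2+\sqrt2)$ to $4\sqrt2$. We also show, by a separate elementary argument and a toy example, that the best possible constant is $2\sqrt2$.
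\end{abstract}

\section{Introduction}
When only a few points of a dataset are labeled, one can guess the remaining labels and then learn a representation as if the problem were supervised. Some guesses will be wrong, and we would like to know what they cost. Banijamali and Ghodsi \cite{bg} answered this question for their algorithm SSRL-PL, with a bound that is proportional to the fraction of wrong labels and does not involve the dimension.

\textbf{Prior Art:} SSRL-PL maximizes the Hilbert-Schmidt Independence Criterion (HSIC) \cite{gretton} between the projected points and their labels. With all labels known, this is supervised PCA \cite{barshan}, whose generalization error is bounded in \cite{ashtiani}. The guarantee we study is Theorem~3 of \cite{bg}, and the proof given there is the only earlier one we know. It writes the square root of HSIC as a norm, and then expands the centered matrix inside the norm into a mixed moment and a product of means. It estimates the error in the label mean, estimates the error in the mixed moment by counting mistakes class by class, and combines the four resulting error terms.

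We keep two ideas from that proof: taking the square root, and combining the triangle inequality with the optimality of the learned mapping. The second is also standard in low-rank approximation; see \cite[Corollary~2.4]{drineas} and \cite[Theorem~2]{luo}. Changing one observation at a time is familiar from bounded differences and algorithmic stability \cite{mcdiarmid,bousquet}, and a Lipschitz estimate for empirical HSIC appears in \cite{mooij}. We do not use any of these results in our proofs.

\textbf{Contribution:} We show that the expansion, the two moment estimates and the count by classes can all be removed. If the data stay centered, then correcting a label just moves one vector of length at most $2$ from one column of a matrix to another. This observation proves the whole guarantee with a smaller constant (Theorem~\ref{thm:main}). As a supplement, which the short proof does not need, we determine the optimal constant (Theorem~\ref{thm:sharp} and Section~\ref{sec:toy}).

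\section{Background: Empirical HSIC}
We need only the sample version of the criterion \cite{gretton}.
\begin{definition}
For $n\ge2$ paired observations with kernel matrices $K$ and $L$, the empirical HSIC is $(n-1)^{-2}\tr(KH_nLH_n)$, where $H_n=I-\frac1n\mathbf{1}\mathbf{1}^{\top}$.
\end{definition}
We write $\|\cdot\|_2$ for the Euclidean norm and $\|M\|_F=\sqrt{\tr(MM^{\top})}$ for the Frobenius norm.

\section{Algorithm}
We recall the setting of \cite{bg}. The columns $\x_1,\dots,\x_n$ of $X$ lie in the unit ball of $\mathbb{R}^d$, and $\bar\x$ is their mean. Each point belongs to one of $C$ classes. The class is known for $l$ points and hidden for the other $u=n-l$. The true label matrix $Y_n$ is the $n\times C$ matrix whose $i$th row $\y_i$ is the indicator vector of the class of $\x_i$.

SSRL-PL replaces $Y_n$ by a matrix $Y_p$ with rows $\hat\y_i$. For a labeled point, $\hat\y_i=\y_i$. For an unlabeled point, $\hat\y_i$ is a probability vector given by a similarity-weighted vote of its $k$ nearest labeled neighbors. The guarantee in \cite{bg} concerns the \emph{winner take all} (WTA) version, in which this vector is replaced by the indicator of a most probable class.

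Fix $p\le d$, and call a $d\times p$ matrix $V$ \emph{feasible} if $V^{\top}V=I$. With linear kernels, the empirical HSIC between the representation $V^{\top}X$ and a label matrix $Y$ is
\begin{equation}\label{eq:f}
f_X(V,Y)=\frac{\tr(V^{\top}XH_nYY^{\top}H_nX^{\top}V)}{(n-1)^2}
=\frac{\|V^{\top}XH_nY\|_F^2}{(n-1)^2},
\end{equation}
where the second equality is the definition of the Frobenius norm. The algorithm returns a feasible maximizer $V^{\dagger}$ of $f_X(\cdot,Y_p)$. With all labels revealed, it would return a feasible maximizer $V^*$ of $f_X(\cdot,Y_n)$. Neither has to be unique.

\subsection{Kernelized Version}
The kernelized algorithm replaces $\x_i$ by a feature vector $\phi(\x_i)$ and optimizes over $V=\phi(X)\beta$ with $V^{\top}V=I$. This is the problem above in the finite-dimensional span of the feature vectors. Hence the bounds below hold for it whenever $\|\phi(\x_i)\|\le1$, as is the case for the RBF kernel.

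\section{Bound on the Performance of the Algorithm}
The quantity to be bounded is the loss, measured against the true labels, from using $V^{\dagger}$ in place of $V^*$:
\[
\Delta=\sqrt{f_X(V^*,Y_n)}-\sqrt{f_X(V^{\dagger},Y_n)}.
\]
As in the proof in \cite{bg}, the error $\Pe$ is the fraction of the unlabeled points that WTA misclassifies. Thus $Y_p$ and $Y_n$ differ in exactly $u\Pe$ rows.

\begin{theorem}\label{thm:main}
For any $n\ge2$ points in the unit ball of $\mathbb{R}^d$, of which $u$ are unlabeled, the WTA version of SSRL-PL satisfies
\[
\Delta\;\le\;\frac{4\sqrt2\,u}{n-1}\,\Pe\;\le\;\frac{2(2+\sqrt2)\,u}{n-1}\,\Pe .
\]
\end{theorem}

The outer inequality is Theorem~3 of \cite{bg}. The reason it holds is that $V^*$ has no lead over $V^{\dagger}$ on the guessed labels, and each corrected label can add only $4\sqrt2/(n-1)$ to its lead. The proof is in the appendix.

The theorem holds for every sample, so it covers the iid samples of \cite{bg}. For iid pairs of points and classes, the expectation of $\Pe$ is the probability that WTA misclassifies a new point. Taking expectations therefore gives the same bound for $\mathbf{E}[\Delta]$ in terms of that probability.

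The short proof charges each wrong label twice, once for each mapping. With a little more work it can be charged once, and the guessed labels can be arbitrary probability vectors.

\begin{theorem}\label{thm:sharp}
For any $n\times C$ matrix $Y_p$ of guessed labels,
\[
\Delta\le\frac1{n-1}\sum_{i=1}^n\|\x_i-\bar\x\|_2\,\|\y_i-\hat\y_i\|_2 .
\]
In particular, in the setting of Theorem~\ref{thm:main}, $\Delta\le 2\sqrt2\,(u/n)\,\Pe$.
\end{theorem}

\section{Toy Example}\label{sec:toy}
We now show that no constant below $2\sqrt2$ can replace $4\sqrt2$ in Theorem~\ref{thm:main}. Take $d=C=2$, $p=k=u=1$ and $n\ge5$. Put $\mu=-1+\frac3{n-1}$ and $\epsilon=\frac1n$, and consider the following sample, which lies in the unit ball because $|\mu|+\epsilon<1$.
\begin{center}
\begin{tabular}{cccc}
\hline
Point & Copies & True class & Labeled\\
\hline
$(-1,0)$ & $n-3$ & 1 & yes\\
$(0,0)$ & 1 & 1 & yes\\
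$(\mu,\epsilon)$ & 1 & 2 & yes\\
$(1,0)$ & 1 & 2 & no\\
\hline
\end{tabular}
\end{center}
The labeled point nearest to $(1,0)$ is the origin, so the guess is wrong and $u\Pe=1$. The mean is $\bar\x=(\mu,\epsilon/n)^{\top}$. Since the centered points sum to zero, $XH_nY=[-\mathbf{b},\mathbf{b}]$, where $\mathbf{b}$ is the sum of the centered points that $Y$ places in class 2. For $Y_p$ and $Y_n$ this vector is, respectively,
\[
\mathbf{b}_p=\big(0,\ \epsilon(1-\tfrac1n)\big)^{\top},\qquad
\mathbf{b}_n=\big(1-\mu,\ \epsilon(1-\tfrac2n)\big)^{\top}.
\]
Hence $V^{\dagger}=\pm(0,1)^{\top}$ and $V^*=\pm\mathbf{b}_n/\|\mathbf{b}_n\|_2$, which gives
\[
(n-1)\Delta=\sqrt2\,\big(\|\mathbf{b}_n\|_2-\epsilon(1-\tfrac2n)\big)\ge\sqrt2\,(1-\mu-\epsilon).
\]
The right-hand side tends to $2\sqrt2$ as $n\to\infty$. This sample has positive probability under iid sampling from any distribution that gives positive mass to the four listed pairs of point and class. So the iid assumption does not allow a smaller constant.

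The example also shows why $\Pe$ must be the error on the sample in a bound that holds surely. Let the distribution be supported on these four pairs, with mass $\delta$ at $(1,0)$. The trained classifier then errs on a new point with probability $\delta$, which can be arbitrarily small, while $\Delta>0$ does not depend on $\delta$.

\section{Conclusion}
The guarantee of \cite{bg} follows from the effect of a single label correction on the centered class sums. This gives a one-paragraph proof with a smaller constant, for both the linear and the kernelized algorithm. The optimal constant is $2\sqrt2$, so lowering it further requires additional assumptions.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
g(Y)=\|{V^*}^{\top}XH_nY\|_F-\|{V^{\dagger}}^{\top}XH_nY\|_F .
\]
By \eqref{eq:f}, $g(Y_n)=(n-1)\Delta$, and $g(Y_p)\le0$ because $V^{\dagger}$ is optimal for $Y_p$. Turn $Y_p$ into $Y_n$ by correcting its $u\Pe$ wrong rows one at a time. The $i$th column of $XH_n$ is $\x_i-\bar\x$, so correcting row $i$ subtracts this vector from one column of $XH_nY$ and adds it to another. This change has Frobenius norm $\sqrt2\,\|\x_i-\bar\x\|_2\le2\sqrt2$, and multiplying it by ${V^*}^{\top}$ or ${V^{\dagger}}^{\top}$, whose rows are orthonormal, cannot increase its norm. By the triangle inequality, each of the two terms of $g$ moves by at most $2\sqrt2$ per correction. Hence $g(Y_n)\le4\sqrt2\,u\Pe$, and $4\sqrt2<2(2+\sqrt2)$.
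\end{proof}

This completes the proof of the guarantee of \cite{bg}. The rest of the appendix concerns only the optimal constant. The idea is to replace $V^*$ by a projector acting on the right, so that the two norms being compared share a block. Using left and right projectors together is classical in perturbation theory for singular subspaces \cite{wedin}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $A=XH_nY_n$, $B=XH_nY_p$ and $Q=V^{\dagger}{V^{\dagger}}^{\top}$. Let $S$ be the $C\times C$ orthogonal projector onto the row space of ${V^*}^{\top}A$. Then $\|{V^*}^{\top}A\|_F=\|{V^*}^{\top}AS\|_F\le\|AS\|_F$, so
\begin{equation}\label{eq:A}
(n-1)\Delta\le\|AS\|_F-\|QA\|_F .
\end{equation}
Since $S$ has rank at most $p$, the columns of $BS$ lie in the range of some feasible $V$. The optimality of $V^{\dagger}$ gives
\begin{equation}\label{eq:B}
\|BS\|_F=\|V^{\top}BS\|_F\le\|V^{\top}B\|_F\le\|QB\|_F .
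\end{equation}
Define the seminorms $s(M)=\|(I-Q)MS\|_F$ and $t(M)=\|QM(I-S)\|_F$. By Pythagoras,
\begin{equation}\label{eq:P}
\|MS\|_F^2=\|QMS\|_F^2+s(M)^2,\qquad \|QM\|_F^2=\|QMS\|_F^2+t(M)^2 .
\end{equation}
Thus \eqref{eq:B} says that $s(B)\le t(B)$, and
\[
(n-1)\Delta\overset{(a)}{\le}\max\{0,\,s(A)-t(A)\}\overset{(b)}{\le}s(A-B)+t(A-B).
\]
Here $(a)$ follows from \eqref{eq:A} and \eqref{eq:P}, since $r\mapsto\sqrt{c^2+r^2}$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Step $(b)$ uses the triangle inequality and $s(B)\le t(B)$. For a column vector $\mathbf{a}$ and a row vector $\mathbf{e}$, Cauchy--Schwarz in $\mathbb{R}^2$ gives
\[
s(\mathbf{a}\mathbf{e})+t(\mathbf{a}\mathbf{e})
=\|(I-Q)\mathbf{a}\|_2\,\|\mathbf{e}S\|_2+\|Q\mathbf{a}\|_2\,\|\mathbf{e}(I-S)\|_2
\le\|\mathbf{a}\|_2\,\|\mathbf{e}\|_2 .
\]
Applying this to each term of $A-B=\sum_i(\x_i-\bar\x)(\y_i-\hat\y_i)$ proves the first claim.

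For WTA, $\|\y_i-\hat\y_i\|_2$ equals $\sqrt2$ for $u\Pe$ indices and is zero for the others. Moreover, $\|\x_i-\bar\x\|_2=\frac1n\big\|\sum_{j\ne i}(\x_i-\x_j)\big\|_2\le2(n-1)/n$. The second claim follows.
\end{proof}

\end{document}
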